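# Finite-time Identification of Stable Linear Systems in Every Norm: Optimality of a Reweighted Least-Squares Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a stable $d$-dimensional linear system from one trajectory of length $t$, when the error may be measured in any norm or seminorm. We introduce a reweighted least-squares estimator with no tuning parameter. Assume Gaussian noise with unknown covariance, and let $\tau$ be the time the controllability gramian takes to reach half of its limit. Once $t\gtrsim\tau(d+\log(1/\delta))$, this single estimator is locally minimax at confidence $1-\delta$ in every seminorm. It is optimal up to a universal factor, which tends to $1$ when $t/(\tau(d+\log(1/\delta)))\to\infty$. In the worst case over systems, no estimator attains these rates when $t\ll\tau d$. Ordinary least squares needs $t\gtrsim d^3$ for the same guarantee, already when $A=I/2$. The upper bound extends, up to constants and after a longer burn-in, to noise whose whitened coordinates are independent Lipschitz images of Gaussians.

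## 1 Introduction

Consider the system
$$x_0=0,\qquad x_{s+1}=Ax_s+\Sigma^{1/2}\xi_{s+1}.\tag{1}$$
The matrices $A\in\mathbb R^{d\times d}$ and $\Sigma\succ0$ are unknown, and $\rho(A)<1$. Unless stated otherwise, the $\xi_s$ are i.i.d. standard Gaussian vectors. We wish to estimate $A$ from $x_1,\dots,x_t$. Let
$$\Gamma_s=\sum_{k=0}^sA^k\Sigma (A^k)^\top,\qquad G=\sum_{s=0}^{t-2}\Gamma_s .$$
For $\Sigma=I$, Jedra and Proutiere [1] proved that, after a burn-in linear in $d$, the Ordinary Least Squares (OLS) estimator has operator-norm error $O\big(\sqrt{(d+\log(1/\delta))/\lambda_{\min}(G)}\big)$. This rate is optimal [2, 3].

An operator-norm bound says little about one coupling coefficient, the largest entrywise error, or the trace of $A$. The Fisher information of the trajectory is $G\otimes\Sigma^{-1}$. It suggests that, whatever the loss, the best possible error behaves like
$$\Delta_\star=\Sigma^{1/2}Z^\top G^{-1/2},\qquad Z\in\mathbb R^{d\times d}\text{ standard Gaussian}.$$
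OLS achieves this when $d$ is fixed and $t\to\infty$. We ask how long the trajectory must be before some estimator matches $\Delta_\star$ in *every* norm.

Our answer involves the time constant $\tau=\min\{m\ge1:\Gamma_{m-1}\succeq\Gamma_\infty/2\}$. We construct an estimator that matches $\Delta_\star$ up to a universal factor, in every seminorm and at confidence $1-\delta$, provided that
$$t\ge C_1\,\tau\,\big(d+\log(1/\delta)\big)\tag{2}$$
for a universal $C_1$. The factor tends to $1$ as the ratio of the two sides grows. No estimator does better on a small neighborhood of $A$, and the order $\tau d$ in (2) cannot be lowered uniformly over systems. For OLS, the dimension enters the corresponding threshold as $d^3$. Its optimality after a linear burn-in thus depends on the choice of norm.

The obstacle is bias. Noise feeds into later covariates, and projecting on $d$ autocorrelated covariates turns this feedback into a bias of order $d/t$. We cancel it by reweighting frequencies. The weights depend on the whole trajectory, so martingale arguments do not apply. We replace them by a Gaussian change of variables, which bounds the moment generating function of the error in terms of the divergence of a vector field. The weights are chosen to make this divergence small.

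**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the trace inner product. The letters $c,C$ denote positive universal constants that may change between occurrences. We define
$$X^\top=(x_0,\dots,x_{t-1}),\quad Y^\top=(x_1,\dots,x_t),\quad E^\top=(\xi_1,\dots,\xi_t),\quad V=XG^{-1/2},$$
so that $\mathbb E\,V^\top V=I$. Let $S$ be the $t\times t$ lower shift matrix, and set $S_k=S^k$ and $S_{-k}=(S^k)^\top$ for $k\ge0$. Throughout, $\delta\in(0,1/4]$ and
$$n=d+\log\frac{t}{\tau\delta},\qquad b=\sqrt{\tau/t},\qquad\gamma=b\sqrt n .$$
Under (2), $\gamma^2\le(1+\log C_1)/C_1$, and we take $C_1$ large enough for $\gamma$ to be as small as needed. Note that $2e^{-n}\le b^2\delta\le\gamma^2\delta$.

A random matrix $R$ is *$\kappa$-sub-gaussian on an event $\mathcal E$* if
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\langle U,R\rangle}\big]\le2e^{\kappa^2\|U\|_F^2}\quad\text{for all }U.$$
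By Cauchy–Schwarz, this property is preserved by sums, up to a constant factor in $\kappa$.

## 2 Related work

The analyses in [1–4] concern the operator norm. For $\Sigma=I$, the burn-in stated in the introduction of [1] is $\lambda_{\min}(G)\gtrsim\mathcal J(A)^2(d+\log(1/\delta))$, where $\mathcal J(A)=\sum_k\|A^k\|$. It implies (2) up to a constant (Appendix D). We reuse the Hanson–Wright argument of [1] in the first half of Lemma 2.

Zhou and Tu [5] also take $\Delta_\star$ as the benchmark. Under broader noise assumptions than ours, they show that the mean squared error of OLS matches it up to constants in Frobenius norm, and up to polylogarithmic factors in operator norm. Theorem 3 shows that OLS cannot match it in all norms at linear sample size.

The bias of OLS in autoregressions is classical [6], as is its growth with the dimension [7]. The closest work to our estimator is that of Mikusheva and Sølvsten [8]. They consider one regression equation whose error feeds back into the regressors for finitely many periods, and obtain asymptotic results for a fixed contrast. The idea of choosing a temporal weighting so that the lagged traces of the residual operator vanish is theirs. We impose such conditions, approximately, at all lags at once. We also allow every regressor to be endogenous, and control the whole error matrix in finite time.

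Reweighting by leverage is used in [9] to correct the inversion bias of random sampling. Online debiasing [10] treats sparse autoregressions. Lahiry and Tieplova [11] debias dense regressions with dependent data, and mention dense vector autoregressions as a future direction. Lemma 5 is an elementary form of the change of variables of Ramer [12].

## 3 Main results

For $Q\in\mathbb R^{t\times t}$ and $\Pi\succ0$, define
$$\mathcal T(Q)=\frac1t\sum_{|k|<t}\langle S_k,Q\rangle S_k,\qquad P(\Pi)=\Pi X(X^\top\Pi X)^{-1}X^\top\Pi .$$
Starting from $\Pi_0=I$, iterate $\Pi_{j+1}=I+\mathcal T(P(\Pi_j))$, and let $\Pi$ be the limit. Our estimator is
$$\hat A=Y^\top\Pi X\,(X^\top\Pi X)^{-1}.\tag{3}$$
If the iteration is undefined or does not converge, we set $\hat A=0$. The estimator uses neither $\Sigma$, $\tau$, $\delta$ nor the loss. Replacing $\Pi$ by $I$ gives OLS. The normalized error is
$$\Xi=G^{1/2}(\hat A-A)^\top\Sigma^{-1/2}.$$

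**Theorem 1 (Gaussian approximation).** *Assume Gaussian noise and (2). There is an event $\mathcal E$ of probability at least $1-\gamma^2\delta$ on which the iteration converges geometrically and $\Xi-V^\top E$ is $C\gamma$-sub-gaussian. On an enlarged probability space, there is a standard Gaussian matrix $Z$ such that $\Xi-Z$ is $C\sqrt\gamma$-sub-gaussian on $\mathcal E$.*

The bound holds in all $d^2$ directions with no dimension factor. This is what allows us to treat arbitrary norms.

Given a nonzero seminorm $\|\cdot\|_*$ on $\mathbb R^{d\times d}$, let $q(\delta)$ be the $(1-\delta)$-quantile of $\|\Delta_\star\|_*$. Define the neighborhood
$$\mathcal U=\big\{A':\ \|\Sigma^{-1/2}(A'-A)G^{1/2}\|\le\gamma^{-1/3}\sqrt n\big\}.$$

**Theorem 2 (Optimality in every norm).** *Assume Gaussian noise and (2). All matrices in $\mathcal U$ are stable, and for every nonzero seminorm,*
$$\sup_{A'\in\mathcal U}\mathbb P_{A'}\Big(\|\hat A-A'\|_*>(1+C\gamma^{1/3})\,q(\delta)\Big)\le\delta .$$
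*Conversely, every estimator $\tilde A$, even one that knows $A$, $\Sigma$ and the seminorm, satisfies*
$$\sup_{A'\in\mathcal U}\mathbb P_{A'}\Big(\|\tilde A-A'\|_*>(1-C\gamma^{1/3})\,q(\delta)\Big)>\delta .$$

Three examples follow.

- For a linear functional $\langle U,A\rangle$, $q(\delta)$ is $\|\Sigma^{1/2}UG^{-1/2}\|_F$ times the two-sided Gaussian quantile. This is the Cramér–Rao value.
- For the largest entry, $q(\delta)^2\le C\max_{i,j}\Sigma_{ii}(G^{-1})_{jj}\log(d/\delta)$. No sparsity is assumed.
- For the operator norm, $q(\delta)^2\asymp\operatorname{tr}(\Sigma)\|G^{-1}\|+\|\Sigma\|\operatorname{tr}(G^{-1})+\|\Sigma\|\|G^{-1}\|\log(1/\delta)$. This is the target rate of [5], with no logarithm of $d$.

**Theorem 3 (OLS needs $d^3$ samples).** *Assume Gaussian noise. Let $A=I/2$, $\Sigma=I$ and $t\ge Cd$. For each $U\succeq0$ with $\|U\|_F=1$, with probability at least $0.9$,*
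$$\sqrt t\,\langle U,\hat A^{\rm OLS}-A\rangle\le C-c\,\frac{d\operatorname{tr}U}{\sqrt t}.$$
*Conversely, for any stable system and under (2), the normalized OLS error minus $V^\top E$ is $C(\gamma+\sqrt{\tau d^3/t})$-sub-gaussian on an event of probability at least $1-\gamma^2\delta$.*

For $\hat A$, the left-hand side would be of order $1$. OLS therefore misses the optimal rate for a diagonal entry when $t\ll d^2$. Taking $U=I/\sqrt d$, it misses the optimal rate for the trace when $t\ll d^3$.

**Theorem 4 (The burn-in is necessary).** *Assume Gaussian noise with $\Sigma=I$. Let $h\ge2$, $d\ge C$ and $t\ge Ch$. For every estimator $\tilde A$, there is a stable $A$ with $\tau\le Ch$ and $\lambda_{\min}(G)\ge cht$ such that $\mathbb P_A(\|\tilde A-A\|\ge cd/t)\ge3/4$.*

For these systems, the operator-norm benchmark $q(1/4)$ is at most $C\sqrt{d/(ht)}$. Every estimator thus loses a factor $c\sqrt{hd/t}$. This is a worst-case statement, and a particular system may need fewer than $\tau d$ samples.

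**Theorem 5 (Non-Gaussian noise).** *Let the entries of $E$ be independent, centered and of unit variance, each being a $\nu$-Lipschitz function of a standard Gaussian variable. Let all constants depend on $\nu$. Under (2), $\Xi-V^\top E$ is $C\sqrt\tau\,\gamma$-sub-gaussian on an event of probability at least $1-\delta/2$. If also $t\ge\tau^2n$, then for every seminorm $\mathbb P(\|\hat A-A\|_*>Cq(\delta))\le\delta$.*

This class contains uniform noise and many skewed laws. Unlike the class in [1], it contains no discrete law. We claim the sharp constant only for Gaussian noise.

## 4 The covariates matrix and the weights

### 4.1 The covariates as filtered noise

Unrolling (1) gives
$$V=\mathcal L(E):=\sum_{k\ge1}S^kEB_k^\top,\qquad B_k=G^{-1/2}A^{k-1}\Sigma^{1/2}.$$
Let $a=(s,i)$ index the entries of $E$. We write $\partial_a$ for the corresponding partial derivative, and $L_a=\partial_aV$. Set $\theta=2^{1/(4\tau)}$, so that $\sum_{k\ge1}\theta^{-2k}\le3\tau$ and $\sum_{k\ge1}\theta^{-k}\le6\tau$.

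**Lemma 1.** *If $t\ge2\tau$, then $G\succeq t\Gamma_\infty/4$ and*
$$\sum_{k\ge1}\theta^{2k}B_kB_k^\top\preceq\frac{20}{t}I,\qquad\sum_{k\ge1}\|B_k\|_F\le8b\sqrt d.\tag{4}$$
*Moreover, $\|\mathcal L(H)\|\le8b\|H\|$ and $\|\mathcal L(H)\|_F\le8b\|H\|_F$ for all $H$. For all complex $Q_1,Q_2$,*
$$\sum_a\|Q_1L_aQ_2\|_F^2\le64b^2\|Q_1\|_F^2\|Q_2\|_F^2,\qquad\sum_aL_a^\top L_a=I.\tag{5}$$

*Proof.* At least $t-\tau$ terms of $G$ dominate $\Gamma_\infty/2$, which gives the first claim. The definition of $\tau$ reads $A^\tau\Gamma_\infty (A^\tau)^\top\preceq\Gamma_\infty/2$. Grouping terms in blocks of length $\tau$, we get
$$\sum_{k\ge1}\theta^{2k}A^{k-1}\Sigma (A^{k-1})^\top\preceq\sum_{j\ge0}2^{(j+1)/2-j}\,\Gamma_\infty\preceq5\Gamma_\infty .\tag{6}$$
This proves the first part of (4). The second follows by taking traces and applying Cauchy–Schwarz.

Next, $\mathcal L(H)$ is the product of the block row $(\theta^{-k}S^kH)_k$ and the block column $(\theta^kB_k^\top)_k$. Both bounds on $\mathcal L$ follow. The Frobenius bound for the adjoint of $\mathcal L$ gives $\sum_a|p^\top L_aq|^2\le64b^2\|p\|^2\|q\|^2$ for vectors $p,q$, hence the first part of (5). The last identity is $\mathbb E\,V^\top V=I$. ∎

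Let $f_\omega=t^{-1/2}(e^{\mathrm is\omega})_{s=0}^{t-1}$. Define the open set
$$\mathcal G_\zeta=\Big\{E:\ \|V^\top V-I\|<\zeta,\ \ \sup_\omega\|V^\top f_\omega\|<\zeta\Big\}.$$

**Lemma 2.** *Assume (2) and the noise model of Theorem 5, which includes the Gaussian case. If $\zeta=C_0\gamma$ for a large enough constant $C_0$, then $\mathbb P(E\notin\mathcal G_\zeta)\le e^{-n}$.*

*Proof.* For a unit vector $u$, write $Vu=T_u\operatorname{vec}(E)$. By Lemma 1, $\|T_u\|_F=1$ and $\|T_u\|\le8b$. The Hanson–Wright inequality [13] gives
$$\mathbb P\big(|\|Vu\|^2-1|>x\big)\le2e^{-cx^2/b^2}\qquad(0\le x\le1).$$
Using a $1/4$-net, the first condition fails with probability at most $2\cdot9^de^{-cC_0^2n}$.

For the second condition, let $\Omega$ consist of $8t$ equally spaced frequencies. By Bernstein's inequality for trigonometric polynomials, the supremum over $\omega$ is at most twice the maximum over $\Omega$. It therefore suffices that $|f_\omega^*Vu|<\zeta/8$ for all $\omega\in\Omega$ and all $u$ in a $1/2$-net.

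Fix $u$ and put $s_\omega=\mathbb E|f_\omega^*Vu|^2/(64b^2)\le1$. Parseval's identity gives $\sum_{\omega\in\Omega}s_\omega=1/(8b^2)\le e^n$. Since $e^{-x/s}\le se^{-x}$ for $0<s\le1\le x$, the sub-gaussian tail bound yields
$$\mathbb P\big(|f_\omega^*Vu|\ge\zeta/8\big)\le4e^{-cC_0^2n/s_\omega}\le4s_\omega e^{-cC_0^2n}.$$
A union bound gives $4\cdot5^de^{n-cC_0^2n}$, which completes the proof. ∎

### 4.2 The weights

Let $\mu$ be the uniform measure of total mass $t$ on $[0,2\pi]$, so that $\int f_\omega f_\omega^*\,d\mu=I$. For a Toeplitz matrix $\Delta=\sum_{|k|<t}p_kS_k$, set $\|\Delta\|_{\rm T}^2=t\sum_kp_k^2$. Then $\|\Delta\|_F\le\|\Delta\|_{\rm T}$. Comparing Fourier coefficients gives
$$\mathcal T(Q)=\int(f_\omega^*Qf_\omega)\,f_\omega f_\omega^*\,d\mu,\qquad\|\mathcal T(Q)\|_{\rm T}^2=\int|f_\omega^*Qf_\omega|^2d\mu\le\|Q\|_F^2.\tag{7}$$
In particular,
$$\|\mathcal T(Q_1Q_2)\|_{\rm T}\le\|Q_1\|_F\sup_\omega\|Q_2f_\omega\|,\tag{8}$$
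and the same bound holds for $\mathcal T((Q_1Q_2)^\top)$.

The matrix $P=P(\Pi)$ is unchanged when $X$ is replaced by $V$. Write
$$K=(V^\top\Pi V)^{-1},\qquad F=KV^\top\Pi,\qquad N=\Pi-P.$$
Then $\Xi=FE$, and $N$ is the weighted residual operator.

**Lemma 3.** *If $\zeta$ is below a universal constant, then on $\mathcal G_\zeta$ the iteration converges geometrically and its limit $\Pi$ is a smooth function of $E$. Furthermore:*

*(a) $\|\Pi-I\|\le C\zeta^2$, $\ \|K-I\|+\|F-V^\top\|\le C\zeta$, and $\|N-I\|_F\le C\sqrt d$.*

*(b) For $E,E'\in\mathcal G_\zeta$, $\ \|\Pi-\Pi'\|_{\rm T}+\|K-K'\|_F+\|F-F'\|_F\le Cb\|E-E'\|_F$.*

*(c) $\sum_a\|\partial_a\Pi\|_{\rm T}^2\le Cb^2d$.*

*(d) $|\operatorname{tr}(NS^k)|\le Ckd/t$ for all $k\ge1$.*

*Proof.* **Step 1** (Contraction). Let $\mathcal K$ be the convex set of symmetric Toeplitz matrices with $\|\Pi-I\|\le\zeta$, and let $\Phi(\Pi)=I+\mathcal T(P(\Pi))$. For $\Pi\in\mathcal K$, the definition of $\mathcal G_\zeta$ gives
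$$\|K-I\|+\|F-V^\top\|+\sup_\omega\|Ff_\omega\|\le C\zeta .$$
Hence $0\le f_\omega^*Pf_\omega\le C\zeta^2$. By (7), $\|\Phi(\Pi)-I\|\le C\zeta^2<\zeta$.

The derivative of $P$ with respect to $\Pi$ in a direction $\Delta$ is
$$\Delta VF+F^\top V^\top\Delta-F^\top V^\top\Delta VF.$$
Each term ends with $F$ or begins with $F^\top$. By (8), $\Phi$ is Lipschitz on $\mathcal K$ for $\|\cdot\|_{\rm T}$, with constant $C\zeta\le1/2$. It thus has a unique fixed point in $\mathcal K$, which is smooth in $E$ by the implicit function theorem. Since $P$ has rank $d$ and bounded norm, $\|N-I\|_F\le2\|P\|_F\le C\sqrt d$. This proves (a).

**Step 2** (Dependence on the noise). The contraction property and (7) give
$$\|\Pi-\Pi'\|_{\rm T}\le2\|P(\Pi',V)-P(\Pi',V')\|_F.$$
All factors in $P$, $K$ and $F$ have bounded operator norm. Changing one factor at a time, and using $\|V-V'\|_F\le8b\|E-E'\|_F$, we obtain (b).

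At fixed $\Pi$, the derivative of $P$ with respect to the entry $a$ is $NL_aF+F^\top L_a^\top N$. Differentiating the fixed-point equation therefore gives $\|\partial_a\Pi\|_{\rm T}\le4\|\mathcal T(NL_aF)\|_{\rm T}$. By (7) and (5),
$$\sum_a\|\partial_a\Pi\|_{\rm T}^2\le Cb^2\int\|Ff_\omega\|^2d\mu=Cb^2\|F\|_F^2\le Cb^2d .$$

**Step 3** (Lagged traces). For $1\le k<t$, the coefficient of $S_k$ in $\Pi$ is $p_k=\langle S_k,P\rangle/t$. Thus $|p_k|\le\operatorname{tr}(P)/t\le Cd/t$. Since $N$ is symmetric,
$$\operatorname{tr}(NS^k)=(t-k)p_k-tp_k=-kp_k .$$
For $k\ge t$ the trace is zero. ∎

Property (d) is the purpose of the weights. For OLS, the same traces can be of order $d$.

### 4.3 Differentiating the estimator

Fix $U\in\mathbb R^{d\times d}$, and define a vector field on $\mathcal G_\zeta$ by $\Psi(E)=(F^\top-V)U$. Setting $R_0=\Xi-V^\top E$, we have
$$\langle U,R_0\rangle=\langle\Psi(E),E\rangle .$$
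We write $\nabla\Psi$ for the $td\times td$ Jacobian matrix and $\operatorname{div}\Psi$ for its trace.

**Lemma 4.** *Assume (2), and let $\zeta$ be a constant multiple of $\gamma$. On $\mathcal G_\zeta$, the field $\Psi$ is $Cb\|U\|$-Lipschitz for the Frobenius norm, and*
$$\|\Psi\|_F+\|\nabla\Psi\|_F+|\operatorname{div}\Psi|\le C\gamma\|U\|_F .$$
*Moreover, for $a=(s,i)$,*
$$\partial_a\Psi_a=\sum_{k\ge1}(NS^k)_{ss}(B_k^\top KU)_{ii}+r_a,\qquad\sum_a|r_a|\le C\gamma\|U\|_F.\tag{9}$$

*Proof.* The Lipschitz bound and the bound on $\|\Psi\|_F$ follow from Lemma 3(a,b). For the rest, assume $\|U\|_F=1$ and recall that $b\sqrt d\le\gamma$. Differentiating $F^\top=\Pi VK$ gives
$$\partial_a\Psi=(N-I)L_aKU+L_a(K-I)U-F^\top L_a^\top F^\top U+(I-VF)^\top(\partial_a\Pi)VKU.\tag{10}$$

**Step 1** (The Jacobian). We sum the squared Frobenius norm of each term over $a$. The first and third terms contribute at most $Cb^2d$, by (5) and Lemma 3(a). The second contributes $\|(K-I)U\|_F^2\le C\gamma^2$, by the identity in (5). The fourth contributes at most $Cb^2d$, by Lemma 3(c).

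**Step 2** (The diagonal entries). We have $L_a=\sum_kS^ke_s(B_ke_i)^\top$, where $e_s,e_i$ are basis vectors, and $S^k$ has zero diagonal. So the $(s,i)$ entries of the first two terms of (10) add up to the sum displayed in (9).

The $(s,i)$ entry of the third term is $-\sum_k(F^\top B_k)_{si}(S_{-k}F^\top U)_{si}$. By Cauchy–Schwarz and (4), the absolute values of these entries sum to at most $C\sum_k\|B_k\|_F\le Cb\sqrt d$.

For the fourth term, write $\partial_a\Pi=\sum_{|k|<t}(\partial_ap_k)S_k$. Put $W_k=(I-VF)^\top S_kVKU$, so that $\|W_k\|_F\le C$. By Lemma 3(c),
$$\sum_a\Big|\sum_k(\partial_ap_k)(W_k)_a\Big|\le\Big(\frac1t\sum_a\|\partial_a\Pi\|_{\rm T}^2\Big)^{1/2}\Big(\sum_{|k|<t}\|W_k\|_F^2\Big)^{1/2}\le Cb\sqrt d .$$
This proves (9).

**Step 3** (The divergence). Summing the main term of (9) over $a$ gives $\sum_k\operatorname{tr}(NS^k)\operatorname{tr}(B_k^\top KU)$. By Lemma 3(d) and (4), its absolute value is at most
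$$C\,\frac dt\sum_kk\|B_k\|_F\le C\,\frac dt\Big(\sum_kk^2\theta^{-2k}\Big)^{1/2}\sqrt{\frac dt}\le C\Big(\frac{\tau d}t\Big)^{3/2}\le C\gamma .\tag{11}$$
This completes the proof. ∎

## 5 Proof of Theorem 1

Fix $\zeta=C_0\gamma$ as in Lemma 2, and write $\mathcal G=\mathcal G_\zeta$.

### 5.1 An exponential inequality without causality

**Lemma 5.** *Let $g$ be standard Gaussian in $\mathbb R^m$, and let $\mathcal O\subset\mathbb R^m$ be open. If $\Psi:\mathcal O\to\mathbb R^m$ is $C^1$ and $\frac12$-Lipschitz, then*
$$\mathbb E\Big[\mathbf 1_{\mathcal O}(g)\exp\Big(\langle\Psi(g),g\rangle-\tfrac12\|\Psi(g)\|^2-\operatorname{div}\Psi(g)-\|\nabla\Psi(g)\|_F^2\Big)\Big]\le1 .$$

*Proof.* The map $x\mapsto x-\Psi(x)$ is injective on $\mathcal O$. With $\varphi$ the Gaussian density, a change of variables gives
$$\int_{\mathcal O}\varphi(x-\Psi(x))\,|\det(I-\nabla\Psi(x))|\,dx\le1 .$$
Now $\varphi(x-\Psi)=\varphi(x)e^{\langle\Psi,x\rangle-\|\Psi\|^2/2}$. For a matrix $M$ with $\|M\|\le1/2$, we have $|\operatorname{tr}M^j|\le2^{2-j}\|M\|_F^2$ for $j\ge2$. Therefore
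$$\log\det(I-M)=-\sum_{j\ge1}\frac{\operatorname{tr}M^j}j\ge-\operatorname{tr}M-\|M\|_F^2,$$
and the claim follows. ∎

### 5.2 Upper bound on the remainder

By Lemma 4, there is $c_0>0$ such that Lemma 5 applies on $\mathcal G$ whenever $\|U\|\le c_0/b$. For such $U$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}e^{\langle U,R_0\rangle}\big]\le e^{C\gamma\|U\|_F+C\gamma^2\|U\|_F^2}\le2e^{C\gamma^2\|U\|_F^2}.\tag{12}$$

We now remove the restriction on $U$. Taking $U=(c_0/b)uv^\top$ for unit vectors $u,v$, we get
$$\mathbb P\big(\mathcal G\cap\{u^\top R_0v>x\}\big)\le2\exp\big(C\gamma^2/b^2-c_0x/b\big).$$
Recall that $\gamma^2/b^2=n\ge d$. A union bound over two $1/4$-nets shows that, for $C$ large enough,
$$\mathcal E=\mathcal G\cap\{\|R_0\|\le C\gamma^2/b\}$$
has probability at least $1-2e^{-n}\ge1-\gamma^2\delta$.

Write an arbitrary $U$ as $U_1+U_2$, where $U_2$ collects the singular components with singular value above $c_0/b$. The nuclear norm of $U_2$ is at most $b\|U\|_F^2/c_0$. Hence $\langle U_2,R_0\rangle\le C\gamma^2\|U\|_F^2$ on $\mathcal E$. Applying (12) to $U_1$ shows that $R_0$ is $C\gamma$-sub-gaussian on $\mathcal E$.

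### 5.3 Concluding steps

It remains to couple $V^\top E$ with a Gaussian matrix. Let $v_s^\top$ be the rows of $V$. Form $\tilde V$ by replacing row $s$ with zero whenever $\sum_{r\le s}v_rv_r^\top\not\preceq(1+\zeta)I$. Each row of $\tilde V$ depends only on earlier rows of $E$. Let $E'$ be an independent standard Gaussian $d\times d$ matrix, and set
$$D=\big((1+\zeta)I-\tilde V^\top\tilde V\big)^{1/2},\qquad Z=(1+\zeta)^{-1/2}(\tilde V^\top E+DE').$$
Integrating over $E'$, and then over the rows of $E$ from last to first, we find
$$\mathbb E\,e^{\langle U,\tilde V^\top E+DE'\rangle}=e^{(1+\zeta)\|U\|_F^2/2}\;\mathbb E\,e^{\langle\tilde VU,E\rangle-\|\tilde VU\|_F^2/2}=e^{(1+\zeta)\|U\|_F^2/2}.$$
So $Z$ is standard Gaussian. On $\mathcal E$, we have $\tilde V=V$ and $\|D\|^2\le2\zeta$, and
$$\Xi-Z=R_0+(\sqrt{1+\zeta}-1)Z-DE'.$$
Each term is $C\sqrt\gamma$-sub-gaussian on $\mathcal E$. ∎

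## 6 Proof of Theorem 2

### 6.1 Upper bound at $A$

Write $\|\Sigma^{1/2}M^\top G^{-1/2}\|_*=\sup_{U\in\mathcal D}\langle U,M\rangle$ for a compact symmetric set $\mathcal D$. Put $w=\mathbb E\|\Delta_\star\|_*$ and $\sigma=\sup_{U\in\mathcal D}\|U\|_F$.

We use the tail form of Talagrand's comparison inequality [14, §8.6]. If $R$ is $\kappa$-sub-gaussian on $\mathcal E$, then for $x\ge0$,
$$\mathbb P\Big(\mathcal E\cap\Big\{\sup_{U\in\mathcal D}\langle U,R\rangle>C\kappa(w+\sigma x)\Big\}\Big)\le2e^{-x^2}.\tag{13}$$
We also need two facts on quantiles. For $p\in(0,1/2]$ and $u\in[0,1/2]$,
$$q(p)\ge c\big(w+\sigma\sqrt{\log(1/p)}\big),\qquad q((1-u)p)\le q(p)+Cu\sigma.\tag{14}$$
The first holds because $\|\Delta_\star\|_*$ dominates the modulus of an $N(0,\sigma^2)$ variable and has median at least $w-C\sigma$. The second follows from the Gaussian isoperimetric inequality, since the Gaussian hazard rate is bounded below on $[0,\infty)$.

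Apply (13) to $\Xi-Z$ with $x^2=\log(4/(\gamma\delta))$. By Theorem 1, outside an event of probability at most $(1-\gamma)\delta+\gamma\delta/2+\gamma^2\delta\le\delta$,
$$\|\hat A-A\|_*\le q((1-\gamma)\delta)+C\sqrt\gamma\,(w+\sigma x)\le(1+C\gamma^{1/3})\,q(\delta).\tag{15}$$

### 6.2 Uniformity over $\mathcal U$

For $A'\in\mathcal U$, let $\Theta=G^{1/2}(A'-A)^\top\Sigma^{-1/2}$, so that $b\|\Theta\|\le\gamma^{2/3}$. The objects $G$, $\mathcal L$ and $\mathcal G$ remain those of $A$. Under $A'$, the matrix $V=XG^{-1/2}$ satisfies $V=\mathcal L(E+V\Theta)$. By Lemma 1, $\|V-\mathcal L(E)\|\le8\gamma^{2/3}\|V\|$. Hence
$$\|V^\top V-I\|\le C\gamma^{2/3}\quad\text{whenever }E\in\mathcal G.\tag{16}$$
Since $V^\top V\succeq0$ always, taking expectations gives $G(A')\succeq(1-C\gamma^{2/3})G$.

Let $H(z)=(I-zA)^{-1}\Sigma^{1/2}$, and define $H'(z)$ in the same way from $A'$. Then
$$H'(z)=H(z)\Big(I-\Theta^\top\sum_{k\ge1}z^kB_k\Big)^{-1}.$$
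For $|z|\le\sqrt\theta$, (4) and Cauchy–Schwarz give $\|\Theta^\top\sum_kz^kB_k\|\le Cb\|\Theta\|\le1/2$. Thus $\sqrt\theta A'$ is stable, and for every $v$,
$$\tfrac23\|v^\top H(z)\|\le\|v^\top H'(z)\|\le2\|v^\top H(z)\|.$$
Parseval's identity on the circles of radii $\sqrt\theta$ and $1$, together with (6), yields
$$\sum_{k\ge0}\theta^kA'^k\Sigma(A'^k)^\top\preceq20\,\Gamma_\infty(A)\preceq45\,\Gamma_\infty(A').$$
It follows that $\tau(A')\le26\tau$, and so $\gamma(A')\le C\gamma$. After enlarging $C_1$, (15) applies at $A'$.

Finally, recall Anderson's inequality [15]: the probability that a centered Gaussian vector lies in a symmetric convex set does not increase when the set is translated or the covariance is increased. It shows that the quantile at $A'$ is at most $(1+C\gamma^{2/3})q(\delta)$. This proves the upper bound.

### 6.3 Lower bound

Draw $\Theta$ with i.i.d. $N(0,\gamma^{-2/3}/16)$ entries. A standard Gaussian $d\times d$ matrix has norm above $4\sqrt n$ with probability at most $e^{-2n}$. So $A'\notin\mathcal U$ with probability at most $e^{-n}$.

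The likelihood is proportional to $\exp(-\frac12\|(Y-XA^\top)\Sigma^{-1/2}-V\Theta\|_F^2)$. Given the data, the columns of $\Theta$ are therefore independent Gaussian vectors with covariance $(V^\top V+16\gamma^{2/3}I)^{-1}$. By (16), with probability at least $1-2e^{-n}$ this covariance dominates $\lambda^{-2}I$, where $\lambda=1+C\gamma^{2/3}$.

Anderson's inequality then gives, for every estimator $\tilde A$ and every $x$,
$$\sup_{A'\in\mathcal U}\mathbb P_{A'}\big(\|\tilde A-A'\|_*>x\big)\ge(1-2e^{-n})\,\mathbb P\big(\|\Delta_\star\|_*>\lambda x\big)-e^{-n}.$$
If $\lambda x<q((1+\gamma)\delta)$, the right-hand side is at least $(1-\gamma^2\delta)(1+\gamma)\delta-\gamma^2\delta>\delta$. By (14), $q((1+\gamma)\delta)\ge(1-C\gamma)q(\delta)$. So $x=(1-C\gamma^{1/3})q(\delta)$ is admissible. ∎

## A Proof of Theorem 3

For OLS, $\Pi\equiv I$ and $N=I-P$, where $P$ is an orthogonal projection of rank $d$. Lemma 3(a–c) and Steps 1–2 of Lemma 4 hold unchanged. Hence
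$$\operatorname{div}\Psi=-\sum_k\operatorname{tr}(PS^k)\operatorname{tr}(B_k^\top KU)+O(\gamma\|U\|_F).$$
Since $|\operatorname{tr}(PS^k)|\le d$, (4) bounds the sum by $Cbd^{3/2}\|U\|_F$. Section 5.2, with $\gamma+bd^{3/2}$ in place of $\gamma$, proves the second assertion.

Now let $A=I/2$, $\Sigma=I$ and $\delta=1/100$. Then $\tau=1$ and $G=gI$ with $g\asymp t$. With $T=\sum_{k\ge1}2^{1-k}S^k$, we have
$$\operatorname{div}\Psi=-g^{-1/2}\operatorname{tr}(PT)\operatorname{tr}(KU)+O(\gamma).$$
On $\mathcal G$, $\operatorname{tr}(PT)\ge\langle V,TV\rangle-C\gamma d$ and $\operatorname{tr}(KU)\ge\frac12\operatorname{tr}U$.

Next, $\mathbb E\langle V,S^kV\rangle=2^{-k}\sum_{s\le t-1-k}\mathbb E\|v_s\|^2$. This is nonnegative, and at least $d/4$ for $k=1$. Also, $\langle V,TV\rangle$ is a quadratic form in $td$ Gaussian variables whose matrix has norm at most $C/t$, so its variance is at most $Cd/t$. The open set $\mathcal O=\mathcal G\cap\{\langle V,TV\rangle>d/8\}$ therefore has probability at least $0.98$.

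On $\mathcal O$, we have $\operatorname{div}\Psi\le1-cd\operatorname{tr}(U)/\sqrt t$. Lemma 5 gives
$$\mathbb E\Big[\mathbf 1_{\mathcal O}\exp\Big(\langle U,R_0\rangle+cd\operatorname{tr}(U)/\sqrt t\Big)\Big]\le C.$$
Since $\mathbb E\langle U,V^\top E\rangle^2=1$, two applications of Markov's inequality conclude the proof. ∎

## B Proof of Theorem 4

Let $\varrho=1-1/h$ and $m=d-1$. For $y\in\mathbb R^m$, consider
$$A_y=\begin{pmatrix}\varrho&y^\top\\0&\varrho I_m\end{pmatrix}.$$

**Step 1** (The gramian). For any $v$, we have $v^\top A_y^k=\varrho^k(v+kv')^\top$ with $v'=(0,v_1y/\varrho)$. The geometric law with ratio $\varrho^2$ has mean and standard deviation of order $h$. Hence
$$v^\top\Gamma_\infty v\asymp h\|v\|^2+h^3\|v'\|^2 ,$$
and the terms with $k\ge j$ contribute at most $C\varrho^j$ times this quantity. Thus $\tau\le Ch$ and, by Lemma 1, $G\succeq chtI$, uniformly in $y$.

**Step 2** (The covariates). The last $m$ columns of $X$ are $X_2=TE_2$, where $T=S(I-\varrho S)^{-1}$ and $E_2$ is standard Gaussian. The matrix $(I-\varrho S)^{-1}$ differs by rank one from the circulant matrix with eigenvalues $(1-\varrho e^{2\pi\mathrm ij/t})^{-1}$. These have modulus at most $Ct/|j|$ for $0<|j|\le t/2$.

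Separating the lowest frequencies, we can write $T=T_1+T_2$ with $\operatorname{rank}T_1\le m/4$ and $\|T_2\|_F^2\le Ct^2/m$. By Markov's inequality, $\|T_2E_2\|_F^2\le Ct^2$ with probability at least $0.9$. On this event, at least $m/3$ eigenvalues of $X_2^\top X_2$ are at most $Ct^2/m$.

**Step 3** (The posterior). Draw $y\sim N(0,mt^{-2}I)$. The posterior is Gaussian with covariance $(X_2^\top X_2+t^2m^{-1}I)^{-1}$. On the event of Step 2, this matrix has at least $m/3$ eigenvalues above $cm/t^2$. By Anderson's inequality, any estimate of $y$ then has error at least $cm/t$ with conditional probability at least $0.9$. The error is thus at least $cm/t$ with probability at least $0.81$ on average over $y$, and hence for some $y$. ∎

## C Proof of Theorem 5

Constants depend on $\nu$. Since $E$ is a $\nu$-Lipschitz image of a Gaussian vector, it satisfies Gaussian concentration and the Poincaré inequality.

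With $\tilde V$ as in Section 5.3, the exponential supermartingale shows that $\tilde V^\top E$ is $C$-sub-gaussian. Let $\mathcal G_1$ be the subset of $\mathcal G$ on which $\|E\|<C_0\sqrt t$ and $\|V^\top E\|<C_0\gamma\sqrt t$. Since $\gamma\sqrt t\ge\sqrt n$, Lemma 2 and net arguments give
$$\mathbb P(\mathcal G_1^c)\le3e^{-n}\le\min(b^2,\delta/2).$$
Let $\mathcal G_2$ be the same set with a larger constant in place of $C_0$. By Lemma 1, we can choose this constant so that $\mathcal G_2$ contains all points within Frobenius distance $2$ of $\mathcal G_1$. Fix $U$ with $\|U\|_F=1$.

**Step 1** (Fluctuations). A Toeplitz matrix can be written $\Delta=\int p(\omega)f_\omega f_\omega^*\,d\mu$, with $\int|p|^2d\mu=\|\Delta\|_{\rm T}^2$. Bessel's inequality then gives
$$\|\Delta V\|_F\le\|\Delta\|_{\rm T}\sup_\omega\|V^\top f_\omega\|.\tag{17}$$
Now write
$$R_0=(K-I)\,V^\top E+K\,V^\top(\Pi-I)\,E .$$
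We change one factor at a time, using Lemma 3(a,b), and (17) for the change in $\Pi$. This shows that $R_0$ is Lipschitz on $\mathcal G_2$ with constant $C\gamma b\sqrt t=C\sqrt\tau\gamma$.

Extend $\langle U,R_0\rangle$ from $\mathcal G_2$ to a function $\phi$ on $\mathbb R^{t\times d}$ with the same Lipschitz constant. By Gaussian concentration, it suffices to prove $|\mathbb E\phi|\le C\sqrt\tau\gamma$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\mathcal G_1$, supported in $\mathcal G_2$, and with $\|\nabla\chi\|\le C$. We have $\mathbb E\chi^2\ge1/2$ and $\operatorname{Var}\phi\le C\tau\gamma^2$. It is therefore enough to bound $|\mathbb E[\chi^2\langle\Psi,E\rangle]|$ by $C\sqrt\tau\gamma$.

**Step 2** (Integration by parts). Each entry $E_a$ has a Stein kernel: a function $\Lambda_a$ of $E_a$ with $|\Lambda_a|\le\nu^2$, $\mathbb E\Lambda_a=1$, and $\mathbb E[E_a\psi(E_a)]=\mathbb E[\Lambda_a\psi'(E_a)]$ for smooth $\psi$ with bounded derivative. This follows from the Gaussian covariance identity, as in [16]. Thus
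$$\mathbb E[\chi^2\langle\Psi,E\rangle]=\mathbb E\sum_a\Lambda_a\,\partial_a(\chi^2\Psi_a).$$
By Lemma 4, the terms involving $\nabla\chi$ and $r_a$ contribute $O(\gamma)$. In the main term of (9), write $\Lambda_a=1+M_a$. The constant $1$ contributes $O(\gamma)$ by (11). What remains is $\sum_k\mathbb E[\alpha_k^\top M\beta_k]$, where
$$\alpha_k=\chi\operatorname{diag}(NS^k)\in\mathbb R^t,\qquad\beta_k=\chi\operatorname{diag}(B_k^\top KU)\in\mathbb R^d .$$
The $t\times d$ matrix $M$ has independent, bounded, centered entries. Hence $\mathbb E\|M\|^2\le Ct$, and $\mathbb E\|M^\top v\|^2\le Cd\|v\|^2$ for each fixed $v$.

**Step 3** (The remaining term). By Lemma 3(a) and (4),
$$\|\alpha_k\|\le C\sqrt d,\qquad\|\beta_k\|\le C\|B_k\|,\qquad\sum_k\theta^{2k}\|\beta_k\|^2\le C/t .$$
Moreover,
$$\partial_aN=-NL_aF-F^\top L_a^\top N+(I-VF)^\top(\partial_a\Pi)(I-VF).$$
Applying (5) to each diagonal entry, and using Lemma 3(c), we get $\sum_a\|\operatorname{diag}((\partial_aN)S^k)\|^2\le Cb^2d$. By Lemma 3(b), the gradient of $(B_k^\top KU)_{ii}$ has norm at most $Cb\|B_k\|\|Ue_i\|$. Also, $\nabla\chi$ vanishes outside an event of probability at most $b^2$. The Poincaré inequality now gives
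$$\mathbb E\|\alpha_k-\mathbb E\alpha_k\|^2\le Cb^2d,\qquad\mathbb E\|\beta_k-\mathbb E\beta_k\|^2\le Cb^2\|B_k\|^2 .$$

Since $\mathbb EM=0$,
$$\mathbb E[\alpha_k^\top M\beta_k]=\mathbb E[(\alpha_k-\mathbb E\alpha_k)^\top M\beta_k]+\mathbb E[(\mathbb E\alpha_k)^\top M(\beta_k-\mathbb E\beta_k)].$$
By Cauchy–Schwarz with weights $\theta^{\pm2k}$, the first terms sum in absolute value to at most
$$C\sqrt t\cdot\sqrt{\tau b^2d}\cdot t^{-1/2}\le C\sqrt\tau\gamma .$$
The second terms sum in absolute value to at most
$$Cdb\sum_k\|B_k\|\le Cdb\,\tau/\sqrt t\le C\sqrt\tau\gamma^2 .$$
This proves that $R_0$ is $C\sqrt\tau\gamma$-sub-gaussian on $\mathcal G_1$.

If $t\ge\tau^2n$, then $\sqrt\tau\gamma\le1$, and $\Xi$ is $C$-sub-gaussian on $\mathcal G_1$. The last assertion follows from (13) and (14). ∎

## D Comparison of $\tau$ and $\mathcal J(A)$

Let $\Sigma=I$, $\mathcal J=\mathcal J(A)$ and $\vartheta=1+1/(2\mathcal J)$. For $|z|\le1$, the function $H(z)=(I-zA)^{-1}$ satisfies $\|zAH(z)\|\le\mathcal J$ and
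$$H(\vartheta z)=H(z)\big(I-(\vartheta-1)zAH(z)\big)^{-1}.$$
The last factor has norm at most $2$. Parseval's identity gives $\sum_k\vartheta^{2k}A^k(A^k)^\top\preceq4\Gamma_\infty$, and hence $\tau\le5\mathcal J$.

Evaluating $\Gamma_\infty$ on a left eigenvector of $A$ gives $\lambda_{\min}(G)\le t/(1-\rho(A)^2)\le t\mathcal J$. The condition $\lambda_{\min}(G)\ge5C_1\mathcal J^2(d+\log(1/\delta))$ therefore implies (2).
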